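# Global Imputation Control for Decision-Focused Learning under Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Under semi-bandit feedback, decision-focused learning (DFL) must impute unobserved costs before it can evaluate the SPO+ loss. Dhakal et al. (2026) bound the imputation error on uncertain arms that can be swapped for a selected arm of similar predicted cost. Their bound grows with a swap multiplicity $\kappa$, and the error on all other arms remains as a residual. We show that this residual can be nearly linear in the horizon $T$ under their UCB rule. We then control it by adding a posterior-variance term to the exploration bonus, which raises the regret bound by a factor of $3/2$. For every feasible set, the resulting bound covers all uncertain missing arms that the solver uses. It has no factor $\kappa$, needs no coverage assumption, and depends on $T$ only through the confidence radius. Without any uncertainty threshold, the total imputation error is $\widetilde O(T^{3/4})$, and this exponent is optimal among learners with $\widetilde O(\sqrt T)$ regret. More generally, with $n$ arms, actions of size $k$, $q$ features fixed in advance and unit noise, the minimax imputation error at regret budget $R$ is $\widetilde\Theta(kT\sqrt{nq/R})$, for budgets from the order of the UCB guarantee up to linear regret.

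## 1 Introduction

Suppose a plant manager schedules jobs each morning from forecast operating costs, and learns the true cost only of the slots that were used. To improve the forecasts, the manager asks which schedule would have been best in hindsight. That schedule may use slots whose costs were never seen, so the forecasting model has to fill them in. Its own errors then enter its training signal.

Dhakal et al. [6] formalize this problem as *online semi-bandit DFL*. Their method, BayesianSPO, imputes missing costs with per-arm Bayesian linear heads and explores with UCB. Their main theorem charges the uncertainty of a missing arm to a selected arm that it could replace.

Three difficulties remain. (i) *Geometry:* the charge needs a small feasible exchange, and it deteriorates when many missing arms share a partner. (ii) *Noise:* one unlucky observation can send the solver to an action that looks poor on average, which UCB has stopped exploring. (iii) *Cost:* observing such actions incurs regret, and the necessary amount was unknown.

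Our contributions are:

(1) We prove global imputation control for UCB with a variance bonus, on every feasible set (Theorem 1). (2) For unmodified UCB, we sharpen the theorem of [6] under its own hypotheses (Theorem 2), and show that the exploration rule must change to obtain our global rate (Proposition 1). (3) We determine the minimax imputation error under a regret budget, up to logarithms (Theorem 3). (4) We extend the guarantees to linear representations learned online (Proposition 2) and bound all three imputation residuals in the training-loss bound of [6] (Corollary 1).

## 2 Related Work and Positioning

Table 1: Imputation guarantees at $\widetilde O(\sqrt T)$ regret. The third column is the error on covered arms of width at least $\varepsilon$, divided by $n$, for small $\varepsilon$ and fixed feature norm and prior precision. Here $\beta_T$ is the confidence radius.

| | Missing arms covered | High-width error | Total error |
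|---|---|---|---|
| UCB [6] | contested swaps | $\beta_T\kappa q\,\varepsilon^{-1}\log T$ | residual terms |
| UCB (this work) | contested swaps | $\beta_T\min\{\kappa,k\}q\,\varepsilon^{-1}\log(1/\varepsilon)$ | can be $T/\mathrm{polylog}\,T$ |
| **Variance bonus (this work)** | **all** | $\beta_Tq\,\varepsilon^{-1}\log(k/\varepsilon)$ | $\widetilde O(T^{3/4})$, optimal |

**Decision-focused learning.** SPO+ is due to Elmachtoub and Grigas [7]. Later work treats online learning with full feedback [5], offline learning with bandit feedback [10], and on-policy learning with partial feedback [4]. The closest work is [6], whose idea of charging missing arms to observed variance we build on. That paper also handles exchanges of bounded size, with a larger multiplicity, and gives a global high-width bound under an extra assumption on observation frequencies.

**Regret versus estimation.** The tension between reward and accuracy is well known [8]. Simchi-Levi and Wang [15] show that treatment-effect error scales as $R^{-1/2}$ at regret $R$. There are combinatorial [17], contextual [13] and general geometric [14] versions of this trade-off, so the exponent of $R$ in Theorem 3 is not new. Those results concern estimation at the end of an experiment. Our error accumulates along an arbitrary feature sequence, on arms chosen by a solver whose input the learner supplies. The lower bound must therefore also cover learners that use their imputations to hide poorly estimated arms.

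**Tools.** Bonuses proportional to variance appear in Bayesian exploration [11]. Simchi-Levi, Zheng and Zhu [16] scale such a bonus by $\sqrt T$, as we do, to obtain light-tailed regret. Lemma 1 is a weighted form of the elliptical potential count lemma [9; 12, Exercise 19.3], and a capped potential is also used in [3]. Separating samples to restore independence goes back to Auer [2].

## 3 Problem Setup and Imputation Error

**Protocol.** Actions form a family $\mathcal W$ of subsets of $[n]$, each of size at most $k$. For $z\in\mathbb R^n$, write $z(A)=\sum_{i\in A}z_i$, and let $w^\star(z)$ minimize $z(v)$ over $v\in\mathcal W$ under a fixed tie rule.

In round $t$, the learner sees $h_t\in\mathbb R^q$ with $\|h_t\|\le L$, selects $S_t\in\mathcal W$, and observes $c_{t,i}=\mu_{t,i}+\xi_{t,i}$ for $i\in S_t$. As in [6], $\mu_{t,i}=h_t^\top\theta_i$ with $\|\theta_i\|\le B$. The noise is zero-mean and $\nu$-sub-Gaussian given the past, $h_t$ and $S_t$. Regret is
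$$\mathcal R_T=\sum_{t=1}^T\Big[\mu_t(S_t)-\min_{v\in\mathcal W}\mu_t(v)\Big].$$

**Bayesian heads.** With prior precision $\lambda>0$ and sums over the earlier rounds $t'$ in which $i$ was selected, set
$$A_{t,i}=\lambda I+\sum h_{t'}h_{t'}^\top,\qquad \hat c_{t,i}=h_t^\top A_{t,i}^{-1}\sum c_{t',i}h_{t'},\qquad \sigma_{t,i}^2=h_t^\top A_{t,i}^{-1}h_t .$$
We call $\sigma_{t,i}$ the *width* and write $e_t=\hat c_t-\mu_t$. Let $\mathcal E$ be the event that $|e_{t,i}|\le\beta_T\sigma_{t,i}$ for all $t\le T$ and all $i$, where
$$\beta_T=\nu\sqrt{2\log(n/\delta)+q\log(1+TL^2/(q\lambda))}+\sqrt\lambda B .$$
It has probability at least $1-\delta$ (Appendix A.1). We use
$$\alpha=\max\{1,L^2/\lambda\},\quad \Lambda_T=\log\Big(1+\frac{kTL^2}{nq\lambda}\Big),\quad V=2nq\Lambda_T,\quad U=\sqrt{kTV}+\sqrt\alpha\,V,$$
$$\Lambda(\eta)=\min\Big\{\Lambda_T,\ \log\Big(1+\frac{6L^2}{\lambda\min\{\eta,1\}}\Big)\Big\}\qquad(\eta>0).$$

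**Imputation error.** The completed target $\bar c_t$ and the ideal target $c_t^0$ both equal $c_t$ on $S_t$. On missing arms, $\bar c_t$ equals $\hat c_t$ and $c_t^0$ equals $\mu_t$. A masked reference prediction $p_t$ is arbitrary on $S_t$ and equals $\bar c_t$ elsewhere. The SPO+ loss is
$$\ell(p,c)=(2p-c)(w^\star(c))-\min_{v\in\mathcal W}(2p-c)(v).$$
Three decisions matter:
$$u_t=w^\star(\bar c_t),\qquad a_t=w^\star(2p_t-\bar c_t),\qquad u_t^0=w^\star(c_t^0).$$
The first two define the SPO+ subgradient. The third is the target decision that exact imputation would produce. The *total imputation error* is
$$I_T=\sum_{t=1}^T\ \sum_{j\in(u_t\cup a_t\cup u_t^0)\setminus S_t}|e_{t,j}|,$$
and $I_T(\varepsilon)$ retains the terms with $\sigma_{t,j}\ge\varepsilon$.

**The local bound.** Dhakal et al. select $S_t=w^\star(\hat c_t-\beta\sigma_t)$ with $\beta>0$. They call a missing arm $j$ *contested* if it can feasibly replace a selected arm $r$ and $\hat c_{t,j}-\hat c_{t,r}$ is within a tolerance of at most $\beta\varepsilon/2$. Each contested arm is assigned one such partner, and $\kappa$ is the largest number sharing a partner in a round. Let $H_t$ contain the contested arms of width at least $\varepsilon$ that lie in exactly one of $u_t,a_t$. Their main theorem states that, on $\mathcal E$,
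$$\frac1n\sum_t\sum_{j\in H_t}|e_{t,j}|\le\frac{8\alpha\beta_T\kappa q}{\varepsilon}\,\Lambda_T. \tag{1}$$
Every term of this sum also appears in $I_T(\varepsilon)$.

## 4 Exploration with a Variance Bonus

**Exploration.** Define the clipped variance $s_{t,i}=\min\{1,\sigma_{t,i}^2\}$ and select
$$S_t=w^\star(\hat c_t-\beta\sigma_t-\gamma s_t). \tag{2}$$
This takes one solver call, and $\gamma=0$ gives plain UCB. Imputation and masking are unchanged. The *default tuning* is $\beta=\beta_T$ and $\gamma=\beta_T\sqrt{kT/V}$. Such a large $\gamma$ is affordable because the clipped variances of selected arms sum to at most $V$, which is logarithmic in $T$.

**Split heads.** A variant gives the optimal dependence on $q$. After each round, an independent fair coin sends that round's observations either to *decision heads* $(\hat c',\sigma')$ or to *imputation heads* $(\hat c,\sigma,s)$. The learner selects
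$$S_t=w^\star(\hat c'_t-\beta_T\sigma'_t-\beta^\circ\sigma_t-\gamma s_t),\qquad \beta^\circ=\nu\sqrt{2\log(2nT/\delta)}+\sqrt\lambda B, \tag{3}$$
and imputes with $\hat c_t$ clipped to $[-LB,LB]$. Costs sent to the imputation heads never influence an action.

## 5 Regret and Global Imputation Control

All proofs are in Appendix A.

**From swaps to whole actions.** We compare $S_t$ with an entire alternative $v\in\mathcal W$ through its *optimistic gap*
$$g_t(v)=(\hat c_t-\beta_T\sigma_t)(v\setminus S_t)-\mu_t(S_t\setminus v).$$
On $\mathcal E$, every action has $g_t(v)\le 2kLB$. The three decisions $u_t,a_t,u_t^0$ also have gap at most
$$\rho_t=\sum_{i\in S_t}\big(|\xi_{t,i}|+2|p_{t,i}-\mu_{t,i}|\big),$$
which involves only observed arms (Lemma 2). Rule (2) bounds the total variance of $v\setminus S_t$ by a multiple of the variance of $S_t$, plus a term that decreases with $\gamma$. No partners are assigned, so no multiplicity arises.

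**Theorem 1 (Global imputation control).** *Run (2) on any feasible set, with $\beta\ge0$ and $\gamma>0$. On $\mathcal E$, the following hold simultaneously for all actions $v_1,\dots,v_T\in\mathcal W$ and all numbers $\tau_t\ge\max\{g_t(v_t),0\}$. Put*
$$d_t=\frac{2\tau_t}{\gamma}+\frac{2\alpha k(\beta+\beta_T)^2}{\gamma^2},\qquad Q=3V+\sum_td_t.$$

*(a) For every $\varepsilon\in(0,1]$ with $\varepsilon^2\ge4\max_td_t$,*
$$\frac1n\sum_t\sum_{\substack{j\in v_t\setminus S_t\\ \sigma_{t,j}\ge\varepsilon}}|e_{t,j}|\le12\,\beta_T\,q\,\max\{\varepsilon^{-1},\sqrt\alpha\}\ \Lambda\Big(\frac{\varepsilon^2}{12k}\Big).$$

*(b) Without any threshold,*
$$\sum_t\sum_{j\in v_t\setminus S_t}|e_{t,j}|\le\beta_T\big(\sqrt{kTQ}+\sqrt\alpha\,Q\big).$$

*(c) If $\beta\ge\beta_T$, then $\mathcal R_T\le2\beta U+\gamma V$.*

*In particular, with $\tau_t=\min\{\rho_t,2kLB\}$, the quantities $I_T(\varepsilon)/n$ and $I_T$ are at most three times the bounds in (a) and (b).*

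Under the default tuning, regret is at most $3\beta_TU$, compared with $2\beta_TU$ for plain UCB. Taking $\tau_t\le 2kLB$ gives
$$d_t\le\frac{4LB}{\beta_T}\sqrt{\frac{kV}T}+\frac{8\alpha V}{T}.$$
For fixed problem parameters, (a) therefore holds for all thresholds down to $\widetilde O(T^{-1/4})$, and (b) gives $I_T=\widetilde O(T^{3/4})$. If $\sum_t\rho_t=\widetilde O(\sqrt T)$, the same tuning gives $I_T=\widetilde O(\sqrt T)$.

**What plain UCB achieves.** The local bound can also be improved without changing the algorithm.

**Theorem 2 (Plain UCB).** *Let $\gamma=0$ and $\beta>0$. On $\mathcal E$, for every $\varepsilon>0$,*
$$\frac1n\sum_t\sum_{j\in H_t}|e_{t,j}|\le8\beta_T\min\{\kappa,2k\}\,q\max\{\varepsilon^{-1},\sqrt\alpha\}\,\Lambda(\varepsilon^2/4).$$
*Moreover, on every feasible set,*
$$\sum_t\sum_{j\in(u_t\cup a_t)\setminus S_t}|e_{t,j}|\le\frac{2\beta_T}{\beta}\Big[(\beta+\beta_T)U+\sum_t\rho_t\Big].$$

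The first inequality implies (1), because $H_t$ is empty unless $\varepsilon\le\sqrt\alpha$. With noisy costs and $\beta=\beta_T$, the second is linear in $T$. The next result shows that this is nearly the truth.

**Proposition 1 (Limits of plain UCB).** *Consider choosing one of two arms, with $h_t=L=B=\lambda=1$, $\nu=2$ and $T\ge10$. Run plain UCB with $\beta\ge\beta_T$.*

*(a) On one instance, with a reference equal to the mean cost on the selected arm, the error on missing arms lying in exactly one of $u_t,a_t$ totals at least $(T-4\beta^2)/(1+4\beta^2)$ on $\mathcal E$.*

*(b) On another instance, $\mathcal R_T\ge\min\{T,\beta\sqrt T\}/10$.*

By (b), worst-case regret $\widetilde O(\sqrt T)$ requires polylogarithmic $\beta$. By (a), the errors that (1) omits at a fixed $\varepsilon$ then total at least $T/\mathrm{polylog}\,T$.

**The optimal trade-off.** Fix $n\ge3k$ and $LB\ge2\nu>0$. Let $\mathfrak P$ be the class of instances with these parameters in which features are fixed in advance and noise vectors are independent across rounds. The feasible set is arbitrary. Allow any reference with $|p_{t,i}-\mu_{t,i}|\le\nu$ on selected arms. Set
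$$\lambda=\frac{\nu^2}{B^2},\qquad \delta=\frac{\nu}{12kLBT},\qquad R_0=16(\beta_T+\beta^\circ)\big(\sqrt{kTV}+\alpha V\big).$$
For large $T$, $R_0$ is the UCB regret guarantee up to logarithms.

**Theorem 3 (Minimax imputation error).** *Let $\max\{R_0,\nu nq^2\}\le R\le\nu kT/4$.*

*(a) On every instance in $\mathfrak P$, rule (3) with $\gamma=R/(8V)$ satisfies*
$$\mathbb E\mathcal R_T\le R,\qquad \mathbb EI_T\le30\beta^\circ kT\sqrt{\nu V/R}+\nu .$$

*(b) Take any learner, with any imputation rule, that has $\mathbb E\mathcal R_T\le R$ throughout $\mathfrak P$. On some instance with independent Gaussian noise,*
$$\mathbb EI_T\ \ge\ \mathbb E\sum_t\big[c_t^0(u_t)-c_t^0(u_t^0)\big]\ \ge\ \frac{\nu kT}{18000}\sqrt{\frac{\nu nq}{R}}.$$

The minimax error is thus $\widetilde\Theta(\nu kT\sqrt{\nu nq/R})$. Part (b) also shows that the errors affect decisions, since the target decisions used for training are suboptimal by this amount. Regret $\widetilde O(\sqrt T)$ forces error $\widetilde\Omega(T^{3/4})$, and the best common exponent for regret and error is $2/3$.

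**Learned representations.** The confidence analysis in [6] freezes the feature map, and that paper suggests rebuilding the heads as future work. Rebuilding is enough for well-conditioned linear extractors. In the next statement, $h_t$ is the raw context, including any constant coordinate.

**Proposition 2 (Changing features).** *Suppose round $t$ uses features $W_t^\top h_t$, where $W_t\in\mathbb R^{q\times q'}$ is any function of the past with $0\prec m_-I\preceq W_tW_t^\top\preceq m_+I$. Suppose the heads are refitted on all past observations in the current features, with prior precision $\lambda_0$. Set $\lambda=\lambda_0/m_+$, and replace $\sqrt\lambda B$ in $\beta_T$ by $\sqrt{\lambda_0/m_-}\,B$. Then $\Pr(\mathcal E)\ge1-\delta$, and Theorems 1 and 2 hold.*

**Training loss.** The full loss bound in [6, Corollary 1] retains three imputation residuals: low-width errors, uncontested errors, and switches of the target decision. SPO+ is discontinuous at a switch, so we bound the last residual under a density condition.

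**Corollary 1 (Loss bound without residuals).** *Run (2) with $\gamma>0$. Suppose each observed cost has density at most $\varphi$, given the past, $h_t$, $S_t$ and the round's other costs. Fix $C>0$, and let $\mathcal G$ be the event that $\mathcal E$ holds and $|p_{t,i}-c_{t,i}|\le C$ for all $t$ and $i\in S_t$. Let $\bar I$ be the bound of Theorem 1(b) with $\tau_t=2kLB$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_t\big(\ell(p_t,\bar c_t)-\ell(p_t,c_t^0)\big)_+\Big]\le(2+4C\varphi k)\,\bar I .$$

Under the default tuning and for polylogarithmic $C$, one $\widetilde O(T^{3/4})$ term replaces all three residuals in expectation.

## 6 Conclusion

A variance bonus extends imputation control from contested swaps to every missing arm that the solver uses, at a constant-factor cost in the regret bound. The resulting exponent $3/4$ cannot be improved without polynomially more regret.

**Limitations.** (i) Model: conditional means are linear, and Proposition 2 does not cover stale statistics or nonlinear extractors. (ii) Optimality: Theorem 3 has a logarithmic gap, assumes features fixed in advance, and does not address budgets below $R_0$. (iii) Practice: we have not evaluated the new rule experimentally.

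**Future work.** Two open cases are the optimal dependence on $q$ under adaptively chosen features, and extractors narrower than the context.

## A Proofs

We drop the index $t$ when the round is fixed.

### A.1 Confidence and variance budgets

For one arm, put $G=\sum h_{t'}h_{t'}^\top$ and $Z=\sum\xi_{t',i}h_{t'}$ over its past observations. By [1, Theorem 1], with probability at least $1-\delta/n$, at all times
$$\|Z\|^2_{(\lambda I+G)^{-1}}\le\nu^2\big(2\log(n/\delta)+\log\det(I+G/\lambda)\big). \tag{4}$$
We have $e_i=h^\top(\lambda I+G)^{-1}(Z-\lambda\theta_i)$ and $\log\det(I+G/\lambda)\le q\log(1+TL^2/(q\lambda))$. Cauchy–Schwarz and a union bound give $\Pr(\mathcal E)\ge1-\delta$.

Every width satisfies $\sigma^2\le\alpha$. Treating the cases $\sigma\le1$ and $\sigma>1$ separately gives
$$\sigma^2\le\alpha s,\qquad \sigma\le\sqrt s+\sqrt\alpha\,s,\qquad \sigma\le\max\{\varepsilon^{-1},\sqrt\alpha\}\,s\ \text{ if }\sigma\ge\varepsilon. \tag{5}$$
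For sets $D_t$ of size at most $k$, the middle inequality and Cauchy–Schwarz give
$$\sum_t\sigma_t(D_t)\le\sqrt{kT\sum_ts_t(D_t)}+\sqrt\alpha\sum_ts_t(D_t). \tag{6}$$

**Lemma 1 (Thresholded variance budget).** *Let $s^\eta_{t,i}=s_{t,i}\mathbf 1\{\sigma_{t,i}^2\ge\eta\}$. For every action sequence and every $\eta>0$,*
$$\sum_ts_t(S_t)\le V,\qquad\sum_t\sigma_t(S_t)\le U,\qquad\sum_ts_t^\eta(S_t)\le2nq\Lambda(\eta).$$

*Proof.* An observation raises the arm's $\log\det A$ by $\log(1+\sigma^2)\ge s\log2\ge s/2$. After $N_i$ observations, the total increase is at most $q\log(1+N_iL^2/(q\lambda))$. Concavity and $\sum_iN_i\le kT$ give the first claim, and (6) gives the second.

For the third claim, the bound $2nq\Lambda_T$ follows from the first. For the other bound, we may assume $\eta\le1$. Put $K=6L^2/\eta$ and
$$\Phi(A)=\log\det A-\log\det(A+KI).$$
This potential starts at $-q\log(1+K/\lambda)$ and is never positive. An observation changes it by
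$$\log(1+\sigma^2)-\log\big(1+h^\top(A+KI)^{-1}h\big)\ge0 .$$
If $\sigma^2\ge\eta$, the second logarithm is at most $L^2/K=\eta/6\le s/6$. The increase is then at least $(\log2-1/6)s\ge s/2$. Hence each arm contributes at most $2q\log(1+K/\lambda)$. □

### A.2 Exchanges of arbitrary size

**Lemma 2 (Gaps of solver decisions).** *If the confidence bounds hold in round $t$, then $g_t(v)\le2kLB$ for all $v\in\mathcal W$, and $g_t(v)\le\rho_t$ for $v\in\{u_t,a_t,u_t^0\}$.*

*Proof.* Since $\hat c-\beta_T\sigma\le\mu$, we have $g(v)\le\mu(v)-\mu(S)\le2kLB$.

Now let $v=w^\star(z)$ with $z\in\{\bar c,\,2p-\bar c,\,c^0\}$. On missing arms, $z_j$ is $\hat c_j$ or $\mu_j$, so $z_j\ge\hat c_j-\beta_T\sigma_j$. Optimality gives $z(v\setminus S)\le z(S\setminus v)$. Therefore
$$g(v)\le(z-\mu)(S\setminus v)\le\sum_{i\in S}|z_i-\mu_i|\le\rho.\qquad\square$$

**Lemma 3 (Whole-action charge).** *In the setting of Theorem 1, if the confidence bounds hold in round $t$, then*
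$$s_t(v_t\setminus S_t)\le3s_t(S_t)+d_t.$$

*Proof.* Put $b=\beta+\beta_T$. Compare $S$ with $v$ in (2) and cancel their common arms:
$$\begin{aligned}\gamma s(v\setminus S)&\le\gamma s(S\setminus v)+(\hat c-\beta\sigma)(v\setminus S)-(\hat c-\beta\sigma)(S\setminus v)\\&\le\gamma s(S)+g(v)+b\,\sigma(v\setminus S)+b\,\sigma(S).\end{aligned}$$
The second line uses $\hat c-\beta\sigma\le(\hat c-\beta_T\sigma)+b\sigma$ on $v\setminus S$, and $\hat c-\beta\sigma\ge\mu-b\sigma$ on $S\setminus v$.

By (5) and the AM–GM inequality, $b\sigma_i\le\gamma s_i/2+\alpha b^2/(2\gamma)$. At most $2k$ arms are involved, so
$$\frac\gamma2s(v\setminus S)\le\frac{3\gamma}2s(S)+\tau+\frac{\alpha kb^2}\gamma .$$
Divide by $\gamma/2$. □

*Proof of Theorem 1.* (a) Put $\eta=\varepsilon^2/(12k)$. Only rounds in which $v\setminus S$ contains an arm of width at least $\varepsilon$ contribute. In such a round, $s(v\setminus S)\ge\varepsilon^2$. Since $s(S)\le s^\eta(S)+k\eta$, Lemma 3 gives
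$$s(v\setminus S)\le3s^\eta(S)+\frac{\varepsilon^2}4+\frac{\varepsilon^2}4\le3s^\eta(S)+\frac12s(v\setminus S).$$
Thus $s(v\setminus S)\le6s^\eta(S)$. By Lemma 1, these quantities sum to at most $12nq\Lambda(\eta)$. Now apply $|e_j|\le\beta_T\sigma_j$ and the last inequality in (5).

(b) Lemmas 1 and 3 give $\sum_ts_t(v_t\setminus S_t)\le Q$. Apply (6) and the confidence bounds.

(c) The index $y=\hat c-\beta\sigma-\gamma s$ satisfies $y\le\mu$. For every $v\in\mathcal W$,
$$\mu(S)-\mu(v)\le\mu(S)-y(v)\le(\mu-y)(S)\le2\beta\sigma(S)+\gamma s(S).$$
Sum over rounds and use Lemma 1.

The final assertion follows from Lemma 2, by applying (a) and (b) to each of the three sequences. □

### A.3 Plain UCB

*Proof of Theorem 2.* Let $j\in H_t$ have partner $r$. As in [6], optimality against the swap gives
$$\beta(\sigma_j-\sigma_r)\le\hat c_j-\hat c_r\le\beta\varepsilon/2.$$
Hence $\sigma_r\ge\sigma_j/2\ge\varepsilon/2$. By (5),
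$$|e_j|\le2\beta_T\sigma_r\le4\beta_T\max\{\varepsilon^{-1},\sqrt\alpha\}\,s_r^{\eta},\qquad\eta=\varepsilon^2/4.$$
Since $|H_t|\le2k$, each $r$ is charged at most $\min\{\kappa,2k\}$ times per round. Lemma 1 proves the first claim.

For the second, let $v=w^\star(z)$ with $z\in\{\bar c,2p-\bar c\}$. Then $z=\hat c$ on missing arms, so $\hat c(v\setminus S)\le z(S\setminus v)$. UCB optimality gives $(\hat c-\beta\sigma)(S\setminus v)\le(\hat c-\beta\sigma)(v\setminus S)$. Together these yield
$$\beta\sigma(v\setminus S)\le(z-\hat c+\beta\sigma)(S\setminus v)\le\rho+(\beta+\beta_T)\sigma(S).$$
Multiply by $\beta_T/\beta$, sum over rounds and both choices of $z$, and use Lemma 1. □

*Proof of Proposition 1.* (a) Let the means be $(0,1)$. Arm 1 has noise uniform on $\{-2,2\}$, and arm 2 is noiseless. After $N$ observations of arm 2,
$$\hat c_2=\frac N{N+1},\qquad |e_2|=\sigma_2^2=\frac1{N+1}.$$
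On $\mathcal E$, arm 1 has index at most $0$ and arm 2 has index at least $1-2\beta\sigma_2$. Selecting arm 2 therefore requires $N+1\le4\beta^2$, so it is selected at most $4\beta^2$ times.

In every other round, $p_1=0$, so $\bar c=(\pm2,\hat c_2)$ and $2p-\bar c=(\mp2,\hat c_2)$. Since $0\le\hat c_2<1$, exactly one of $u,a$ selects arm 2. Each such round contributes at least $1/(1+4\beta^2)$.

(b) Take noiseless costs $(0,\Delta)$ with $\Delta=\min\{1,\beta/\sqrt T\}$. Then $\hat c_1=0$ and $\hat c_2\le\Delta$. Suppose arm 2 is selected at most $T/10$ times. At the last selection of arm 1, we have $\sigma_1\le\sqrt{10/(9T)}$ and $\sigma_2\ge\sqrt{5/T}$. That selection requires
$$\Delta\ge\beta(\sigma_2-\sigma_1)>\beta/\sqrt T,$$
a contradiction. Hence $\mathcal R_T\ge\Delta T/10$. □

### A.4 Split heads

*Proof of Theorem 3(a).*

**Confidence.** Condition on all coins and on the noise in rounds sent to the decision heads. By induction on $t$, this determines every action and every Gram matrix. The remaining noise vectors are still independent, with their original laws.

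The unclipped error of an imputation head is
$$h^\top A^{-1}\sum h_{t'}\xi_{t',i}-\lambda h^\top A^{-1}\theta_i.$$
The first term is sub-Gaussian with variance proxy $\nu^2h^\top A^{-1}(A-\lambda I)A^{-1}h\le\nu^2\sigma_i^2$. The second has absolute value at most $\sqrt\lambda B\sigma_i$. A union bound gives $|e_{t,i}|\le\beta^\circ\sigma_{t,i}$ for all $t,i$, with probability at least $1-\delta$. Clipping can only reduce the error.

Inequality (4) applies to the decision heads, because the coins are independent of the noise. Both families of confidence bounds therefore hold on an event $\mathcal E^*$ of probability at least $1-2\delta$.

**Regret.** Let $y$ be the index in (3), and put $Y_t=(2\beta_T\sigma'_t+\beta^\circ\sigma_t+\gamma s_t)(S_t)$. On $\mathcal E^*$,
$$y\le\mu-\beta^\circ\sigma-\gamma s,\qquad(\mu-y)(S)\le Y_t. \tag{7}$$
As in Theorem 1(c), the regret in round $t$ is then at most $Y_t$.

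Lemma 1 applies to each family of heads on the rounds it receives. The round-$t$ coin is independent of $S_t$ and the current widths. Hence, for either family, the clipped variances of selected arms over all rounds have expected sum at most $2V$. By (6) and Jensen's inequality, the widths have expected sum at most $2U$. Thus
$$\mathbb E\sum_tY_t\le4(\beta_T+\beta^\circ)U+2\gamma V\le R_0/4+R/4\le R/2.$$
The complement of $\mathcal E^*$ adds at most $2\delta\cdot2kLBT=\nu/3\le R/2$. So $\mathbb E\mathcal R_T\le R$.

**Imputation.** Let $v=w^\star(z)$ with $z\in\{\bar c,2p-\bar c,c^0\}$. On $\mathcal E^*$, missing arms satisfy $z_j\ge\mu_j-\beta^\circ\sigma_j\ge y_j+\gamma s_j$. Adding the optimality inequalities for $v$ and $S$, and using (7), gives
$$\gamma s(v\setminus S)\le(z-y)(v\setminus S)\le(z-y)(S\setminus v)\le\rho_t+Y_t .$$
We have $\mathbb E\rho_t\le3\nu k$ and $R\le\nu kT/4$. Therefore
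$$\mathbb E\Big[\mathbf 1_{\mathcal E^*}\sum_ts_t(v_t\setminus S_t)\Big]\le\frac{3\nu kT+R/2}{\gamma}\le\frac{25\nu kTV}{R}=:\bar Q .$$
Since $\beta_T,\beta^\circ\ge\nu$, we have $R\ge32\alpha\nu V$ and hence $\alpha\bar Q\le kT$. By (6) and Jensen's inequality, each of the three sequences contributes expected error at most
$$2\beta^\circ\sqrt{kT\bar Q}=10\beta^\circ kT\sqrt{\nu V/R}$$
on $\mathcal E^*$. Because imputations are clipped, the complement adds at most $2\delta\cdot3kT\cdot2LB=\nu$. □

### A.5 Lower bound

We adapt the group-and-block construction of [6, Theorem 6]. In our version the optimal action is known, and the hidden arm matters only when noise makes that action look poor.

*Proof of Theorem 3(b).* Since $\bar c(u)\le\bar c(u^0)$,
$$c^0(u)-c^0(u^0)\le(c^0-\bar c)(u\setminus u^0)+(\bar c-c^0)(u^0\setminus u)\le\sum_{j\in(u\cup u^0)\setminus S}|e_j| .$$
This proves the first inequality. For the second, we use only that $u_t$ is feasible and is determined by the learner's randomness and its observations through round $t$.

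**Instances.** Form $k$ disjoint groups, each with one *anchor* and $M=\lfloor n/k\rfloor-1$ *challengers*. An action selects one arm per group, and leftover arms are unused. Since $n\ge3k$, we have $M\ge2$ and $kM\ge n/2$.

Put $m=\max\{1,q-1\}\ge q/2$. The range of $R$ implies $T\ge m$, so the rounds can be divided into $m$ blocks of lengths $T_l\le2T/m$. A *cell* is a group–block pair. Set
$$\Delta=\frac\nu{160}\sqrt{\frac{\nu nq}R}\le\frac{\nu}{160\sqrt q}.$$

Give each cell an independent label, equal to $0$ with probability $1/2$ and otherwise uniform on $[M]$. Anchors have mean $0$. Challenger $j$ has mean $\nu-\Delta$ if the cell's label is $j$, and mean $\nu$ otherwise. All noise is independent $\mathcal N(0,\nu^2)$.

These instances belong to $\mathfrak P$. For $q=1$, take $h_t=L$ and divide the means by $L$. For $q\ge2$, let $b_1,\dots,b_q$ be the standard basis and take $h_t=L(b_l+b_q)/\sqrt2$ in block $l$. Give challenger $j$ the parameter
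$$\frac{\sqrt2}L\Big(\nu b_q-\Delta\sum_lb_l\Big),$$
where the sum runs over blocks in which its group has label $j$. Its squared norm is at most $2(\nu^2+q\Delta^2)/L^2\le B^2$. All other arms have parameter $0$.

**Exploration budget.** Fix a cell. Let $P_j$ be the joint law of the other labels and the interaction, given that this cell has label $j$. Let $N_j$ be the expected number of selections of challenger $j$ in this cell under $P_0$, and put $N=\sum_jN_j$.

The label is $0$ with probability $1/2$, and each such selection then costs $\nu$. Averaging the regret constraint over the prior gives
$$\sum_{\rm cells}N\le2R/\nu. \tag{8}$$
The chain rule for relative entropy gives $\mathrm{KL}(P_0\|P_j)=\Delta^2N_j/(2\nu^2)$. By Pinsker's inequality, $P_0$ and $P_j$ differ on any event by at most $\Delta\sqrt{N_j}/(2\nu)$.

**Wrong targets.** For a round $t$ of the cell, let $F_t$ be the event that the anchor is selected and its observed cost exceeds $\nu$. A standard Gaussian exceeds $1$ with probability greater than $1/7$, so
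$$\sum_tP_0(F_t)\ge(T_l-N)/7.$$
Suppose the label is $j\ge1$ and $F_t$ occurs. Then $c^0_{t,j}=\nu-\Delta$, while every other arm in the group has ideal cost at least $\nu$. If $j\notin u_t$, the group contributes at least $\Delta$ to $c^0_t(u_t)-c_t^0(u_t^0)$. No group ever contributes a negative amount.

The action $u_t$ contains at most one of the group's $M\ge2$ challengers. Changing measure and applying Jensen's inequality gives
$$\sum_t\frac1M\sum_{j=1}^MP_j(F_t,\ j\notin u_t)\ge\frac{T_l-N}{14}-\frac{T_l\Delta}{2\nu}\sqrt{\frac NM}.$$
Sum over the $km$ cells. By (8), Cauchy–Schwarz and $kMm\ge nq/4$, the total is at least
$$\frac{kT-2R/\nu}{14}-\frac{kT\Delta}\nu\sqrt{\frac{8R}{\nu nq}}\ \ge\ \frac{kT}{28}-\frac{\sqrt8\,kT}{160}\ \ge\ \frac{kT}{56}.$$
Each label is nonzero with probability $1/2$. The prior average of $\mathbb E\sum_t[c_t^0(u_t)-c_t^0(u_t^0)]$ is therefore at least $\Delta kT/112$. Some instance attains at least this average, and $112\cdot160<18000$. □

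### A.6 Changing features

*Proof of Proposition 2.* Fix an arm and a round, define $G$ and $Z$ from raw contexts as in Appendix A.1, and put $\Gamma=\lambda_0(WW^\top)^{-1}$. The identity
$$(\Gamma+G)W=(WW^\top)^{-1}W(\lambda_0I+W^\top GW)$$
implies
$$W(\lambda_0I+W^\top GW)^{-1}W^\top=(\Gamma+G)^{-1}.$$
The refitted head therefore has $\sigma_i^2=h^\top(\Gamma+G)^{-1}h$ and $e_i=h^\top(\Gamma+G)^{-1}(Z-\Gamma\theta_i)$. Since $\lambda I\preceq\Gamma\preceq(\lambda_0/m_-)I$,
$$|e_i|\le\sigma_i\Big(\|Z\|_{(\lambda I+G)^{-1}}+\sqrt{\lambda_0/m_-}\,B\Big).$$
Inequality (4) gives the confidence claim.

Each width is also at most $\sqrt{h^\top(\lambda I+G)^{-1}h}$. All sums in Lemma 1 are nondecreasing in the widths, so that lemma, (5) and (6) remain valid. The proofs of Theorems 1 and 2 use no other property of the heads. □

### A.7 Training loss

*Proof of Corollary 1.* Put
$$X_t=\max_{v\in\mathcal W}\sum_{j\in v\setminus S_t}|e_{t,j}|,$$
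and let $\mathcal E_t$ be the event that the confidence bounds hold in round $t$. Both are determined before that round's costs are drawn. Apply Lemmas 2 and 3 to the maximizing actions in the rounds where $\mathcal E_t$ holds. Lemma 1 and (6) then give $\sum_t\mathbf 1_{\mathcal E_t}X_t\le\bar I$ on every trajectory.

The next decomposition follows [6, Lemma 9 and Remark 7]. Put $f=\bar c-c^0$. Using $a$ as a candidate in the minimum that defines $\ell(p,c^0)$ gives
$$\ell(p,\bar c)-\ell(p,c^0)\le f(a)-f(u)+(2p-c^0)(u)-(2p-c^0)(u^0).$$
Here $f(a)-f(u)\le2X_t$. Write $2p-c^0=2(p-\bar c)+2\bar c-c^0$. Optimality gives $\bar c(u)\le\bar c(u^0)$ and $c^0(u)\ge c^0(u^0)$, and $p-\bar c$ vanishes outside $S$. Hence, on $\mathcal G$,
$$\ell(p,\bar c)-\ell(p,c^0)\le2X_t+2C\,\big|S\cap(u\,\triangle\,u^0)\big|. \tag{9}$$

Fix $i\in S$. If every action contains $i$, then $i\notin u\triangle u^0$. Otherwise define
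$$\vartheta(z)=\min_{v\in\mathcal W:\ i\notin v}z(v)-\min_{v\in\mathcal W:\ i\in v}z(v\setminus\{i\}).$$
The decision $w^\star(z)$ contains $i$ when $z_i<\vartheta(z)$ and omits it when $z_i>\vartheta(z)$. Thus $i\in u\triangle u^0$ requires $c_{t,i}$ to lie between $\vartheta(\bar c)$ and $\vartheta(c^0)$.

These two thresholds do not depend on $c_{t,i}$, and they differ by at most $2X_t$. The conditional probability that $i\in u\triangle u^0$ is therefore at most $2\varphi X_t$. Since $\mathcal G\subseteq\mathcal E_t$ and the right side of (9) is nonnegative, the required expectation is at most
$$(2+4C\varphi k)\,\mathbb E\sum_t\mathbf 1_{\mathcal E_t}X_t\le(2+4C\varphi k)\,\bar I.\qquad\square$$
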